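# The automatic structure function just below Hyde's bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least number of words of length $n$ accepted by a nondeterministic automaton that has $\lfloor n/2\rfloor+1-s$ states and accepts a given binary word $x$ of length $n$. For almost all $x$ and $1\le s=o(n/(\log n\log\log n))$, this number is $(\kappa+o(1))^s\binom ns$, where $0<\kappa\le 3/8$ is a constant. The entropy expression in Kjos-Hanssen's upper bound on the structure function is the true leading term for $s$ up to a small constant times $n/(\log n\log\log n)$. It is too large by an unbounded factor when $s\le n/4$ is of larger order.

## 1 Introduction

Automatic complexity, due to Shallit and Wang [9], counts the states needed to single out a word among the words of its length. Hyde and Kjos-Hanssen [3] treated the nondeterministic version. An automaton with too few states must let other words through as well, and the structure function of Kjos-Hanssen [4] records how many.

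All words here are binary and $\log=\log_2$. An NFA has one initial state, any set of accepting states, and no $\epsilon$-transitions. A property holds for *almost all* $x$ if the proportion of words of length $n$ having it tends to 1.

**Definition 1.** For a word $x$ of length $n$, let $W_x(q)$ be the least number of words of length $n$ accepted by an NFA that has at most $q$ states and accepts $x$. The *structure function* of [4] is $h_x(q)=\lceil\log W_x(q)\rceil$.

**Theorem 2** (Hyde; see [3]). *Let $b(n)=\lfloor n/2\rfloor+1$. Then $W_x(b(n))=1$ for every $x$ of length $n$.*

For odd $n$ the witness is a *Kayleigh graph*. It is a row of states that reads the first half of $x$ going right, the middle letter on a loop, and the second half going left. Counting paths in shorter Kayleigh graphs gives the next bound, where $\mathcal H$ is the binary entropy function.

**Theorem 3** (Kjos-Hanssen [4]). *For $\sqrt3/4\le p\le 1/2$,*
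$$\tilde h(p):=\limsup_{n\to\infty}\max_{|x|=n}\frac{h_x([pn])}{n}\le\mathcal H\left(\tfrac12-p\right).$$

Numerical evidence in [4] suggested that its upper bounds are close to the truth. For $b(n)-s$ states, this predicts a structure function of about $n\mathcal H(s/n)$. We determine, up to a constant factor in $s$, where the prediction is right.

For almost all $x$ it gives the correct leading term when $1\le s\le cn/(\log n\log\log n)$, where $c>0$ is a small constant. When $s$ is of smaller order than this limit, we also find the next term:
$$W_x(b(n)-s)=(\kappa+o(1))^s\binom ns .$$
The constant $\kappa$ is attained by a variant of the Kayleigh graph in which the return journey runs forward through short blocks. We define $\kappa$ as a limit and do not have a closed form for it.

**Earlier work.** The published lower bounds known to us concern automata that accept only one word of length $n$. Kjos-Hanssen [6] proved that almost all words need $(1/2-o(1))n$ states if the accepting path must be unique. Chen, Kjos-Hanssen, Koswara, Richter and Stephan [2] proved the analogue when only the accepted word must be unique. Counting paths and counting words can give different structure functions [5]. We count words, so our lower bounds apply to both.

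Our proof uses several older ideas. Interchanging segments of a path, and trading one loop for another of equal length, were used to analyze uniquely accepting automata in [1, 6]. Interchanges at interleaved repeats also occur in the work of Ukkonen [10] and Pevzner [8] on sequence reconstruction. Theorem 10(b) rests on the pigeonhole principle for factors of logarithmic length, as does the Lempel–Ziv bound [7].

## 2 Basic properties

Intervals consist of integers, and $y(t,t']$ denotes $y_{t+1}\cdots y_{t'}$. In the next definition, think of $f_i$ as read from $i-1$ to $i$, and of $g_i$ as read from $i$ to $i-1$.

**Definition 4.** Let $f,g\in\{0,1\}^m$. A *block* of $(f,g)$ is an interval $[i,j]\subseteq[0,m]$ such that
$$f_{i+1}\cdots f_j=g_j\cdots g_{i+1}.$$
Its *length* is $j-i$. In particular, singletons are blocks of length 0.

A partition of $[0,m]$ into blocks is *admissible* if all its parts have even length. An index $i$ is a *rung* of a partition if $\{i-1\}$ and $\{i\}$ are both parts. The *forward* and *backward detours* at a rung $i$ are the words
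$$f_1\cdots f_i\,(g_if_i)\,f_{i+1}\cdots f_m,\qquad g_m\cdots g_i\,(f_ig_i)\,g_{i-1}\cdots g_1 .$$
The *cost* of a partition is the number of distinct forward detours plus the number of distinct backward detours. Let $C(f,g)$ be the least cost of an admissible partition.

Call $i\in[1,m-1]$ *pinned* if $f_{i+1}\ne g_i$ and none of $i-1,i,i+1$ lies in a block of positive length.

**Lemma 5.** *With probability tending to 1 as $m\to\infty$, a uniformly random pair $(f,g)$ has at least $2^{-18}m$ pinned indices.*

*Proof.* Let $4\le i\le m-4$. Condition on $f_k=0$ and $g_k=1$ for all $k\in[i-3,i+4]$, an event of probability $2^{-16}$.

If $i$ is not pinned, there are $e\in[i-1,i+2]$ and $e'$ such that $f_k=g_{e+e'-k}$ for all $k$ between $e$ and $e'$ inclusive. This is impossible if $e'\in[i-3,i+4]$. Otherwise it has conditional probability at most $2^{-|e-e'|-1}$, because the equations involve disjoint pairs of letters and each has probability $0$ or $1/2$. The sum over $e,e'$ is less than $1/2$. So $i$ is pinned with probability at least $2^{-17}$.

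Now ignore blocks longer than $\sqrt m$ in the definition of pinned. The resulting events still have probability at least $2^{-17}$, and they are independent at distances exceeding $2\sqrt m+4$. The number that occur has variance $O(m^{3/2})$, so Chebyshev's inequality applies. Finally, a block longer than $\sqrt m$ exists with probability at most $m^22^{-\sqrt m}=o(1)$. ∎

**Theorem 6.** *For uniformly random $f,g\in\{0,1\}^m$, the limit*
$$\kappa=\lim_{m\to\infty}\frac{\mathbb E\,C(f,g)}{2m}$$
*exists, and $0<\kappa\le 3/8$.*

*Proof.* Placing two admissible partitions side by side creates at most one new rung. Hence $\mathbb E\,C+2$ is subadditive as a function of $m+1$, and the limit exists by Fekete's lemma.

A pinned index $i$ is a rung of every admissible partition, and its forward detour first differs from $f$ at position $i+1$. So $C$ is at least the number of pinned indices, and $\kappa>0$ by Lemma 5.

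For the upper bound, build a partition from left to right. At the first unused index $i$, take $[i,i+2]$ if it is a block, and take $\{i\}$ otherwise. The events $(f_{i+2},g_{i+2})=(g_{i+1},f_{i+1})$ are independent and have probability $1/4$. Thus a part has $3/2$ elements on average, and two consecutive parts form a rung with probability $9/16$. The rungs have limiting density $3/8$, and each costs at most 2. ∎

**Remark 7.** The partition into singletons, which corresponds to the Kayleigh graph, gives $2/3$ in place of $\kappa$. To see this, slide the inserted pair as far right as possible. Each forward detour is then uniquely $f_1\cdots f_t\,\alpha\beta\,f_{t+1}\cdots f_m$ with $\alpha\ne f_{t+1}$ or $t=m$. This word comes from a rung $i\le t$ exactly when $g_if_i\cdots f_t$ is a suffix of $\cdots\alpha\beta\alpha\beta$. For each of the two values of $\beta$, the probability that some $i$ works tends, as $t\to\infty$, to the solution $p=1/3$ of $p=\frac12(\frac12+\frac12p)$. Backward detours are symmetric.

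**Definition 8.** Let $f,g\in\{0,1\}^k$, and take an admissible partition with $\{0\}$ and $\{k\}$ among its parts. A *block Kayleigh graph* has states $0,\dots,k$, with $0$ the initial and only accepting state. Its transitions are:

- $i-1\to i$, labeled $f_i$, for $1\le i\le k$;
- $a'\to a$, labeled $g_i$, for each pair of adjacent parts $[a,i-1]$ and $[i,a']$;
- one or two loops at $k$.

For instance, let $f=0010$ and $g=1101$, with parts $\{0\},[1,3],\{4\}$. The return journey $4\to1\to2\to3\to0$ reads $g_4g_3g_2g_1$, and there are no rungs.

Let $\sigma$ be the permutation of $[0,k]$ that reverses each part. If a path starting at $0$ is in state $i$ at time $t$, its *height* is $i$ when $t\equiv i\pmod 2$, and $2k+1-\sigma(i)$ otherwise. An accepting path of odd length goes from height $0$ to height $2k+1$.

**Lemma 9.** *Each step raises the height by 1 or lowers it by an odd number. A step that raises it from $p$ reads letter number $p+1$ of $f_1\cdots f_k*g_k\cdots g_1$, where $*$ is a loop label. A step that lowers it by 1 is either a loop or, for some rung $i$, reads $g_i$ from height $i$ or $f_i$ from height $2k+2-i$.*

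*Proof.* Loops move between heights $k$ and $k+1$. For adjacent parts as in Definition 8, the number $a'-a$ is odd, and it equals 1 exactly when $i$ is a rung. So all other transitions preserve the case in the definition of height.

In the first case the claims are immediate. In the second case, a transition $j-1\to j$ inside a part raises the height by 1 and reads $f_j=g_{\sigma(j-1)}$. The transition $a'\to a$ raises it by 1 and reads $g_i=g_{\sigma(a')}$. The transition $i-1\to i$ lowers it by $a'-a$. ∎

For upper bounds it is enough to treat odd $n$. Indeed, if $n$ is even then $b(n+1)=b(n)$, and
$$W_x(q)\le W_{x0}(q).\tag{1}$$
To obtain (1), take as the new accepting states those with a $0$-transition to an old accepting state.

**Theorem 10.** *The following bounds hold for every word $x$ of length $n\ge4$.*

(a) *$W_x(b(n)-s)\le 2^{2s+1}\binom{n+1}{s}$ for $1\le s\le n/4$.*

(b) *$h_x(\lfloor n/4\rfloor)=O(n/\log n)$.*

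*Proof.* (a) This is a finite form of the count in [4]. By (1), assume $n=2k+1+2s$. Take $f_i=x_i$, $g_i=x_{n+1-i}$, the partition into singletons, and both loops. An accepting path of length $n$ lowers its height exactly $s$ times and uses at most $2s+1$ loops. So there are at most $2^{2s+1}\binom ns$ such paths.

(b) Let $\lambda=\lfloor\frac12\log n\rfloor$, and write $x=w_1\cdots w_rw'$ with $|w_i|=\lambda>|w'|$. Divide the indices $1,\dots,r$ into at most $r/5+2^\lambda$ groups of size at most 5, so that $w_i$ is constant on each group.

Give each group a chain of $\lambda$ states spelling its word except for the last letter. For each $i$ in the group, add a transition on that last letter from the end of the chain to the start of the chain for $i+1$. For $i=r$, it leads instead to a separate chain that spells $w'$ and then accepts. Start at the chain for index 1.

This NFA accepts $x$ and has $n/5+O(\sqrt n\log n)$ states. It has at most $5^r$ accepting paths of length $n$. ∎

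Replacing 5 by a larger constant shows that $\tilde h(p)=0$ for every fixed $p>0$. So the entropy bound can be sharp only when $p$ approaches $1/2$ as $n$ grows.

## 3 Sharp bounds on the structure function near Hyde's bound

**Theorem 11** (Main Theorem). *Let $\kappa$ be as in Theorem 6. For every $\eta\in(0,\kappa)$ there is $c>0$ such that almost all binary words $x$ of length $n$ satisfy*
$$(\kappa-\eta)^s\binom ns\le W_x(b(n)-s)\le(\kappa+\eta)^s\binom ns$$
*simultaneously for all integers $s$ with $1\le s\le cn/(\log n\log\log n)$.*

**Corollary 12.**

(a) *There is $c>0$ such that, uniformly for $1\le s\le cn/(\log n\log\log n)$,*
$$\max_{|x|=n}h_x(b(n)-s)=n\mathcal H(s/n)+O(s)\sim n\mathcal H(s/n).$$

(b) *If $s\le n/4$ and $(s\log n\log\log n)/n\to\infty$, this maximum is $o(n\mathcal H(s/n))$.*

(c) *For almost all $x$, uniformly for $1\le s\le n/4$,*
$$h_x(b(n)-s)=\Theta\left(\min\left\{s\log\frac ns,\ \frac n{\log n}\right\}\right).$$

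*Proof.* Both $n\mathcal H(s/n)$ and $\log\binom ns$ equal $s\log(n/s)+O(s)$. All the upper bounds follow from Theorem 10. The lower bounds in the range of Theorem 11 follow by taking $\eta=\kappa/2$. At the end of that range $h_x(b(n)-s)=\Omega(n/\log n)$, and it is nondecreasing in $s$. ∎

The case $s=1$ of Theorem 11 already strengthens the incompressibility theorems of [2, 6] for binary words. For almost all $x$, Hyde's $b(n)$ states suffice to accept only $x$, but one state fewer forces at least $(\kappa+o(1))n$ accepted words.

The idea of the lower bound is as follows. If few words are accepted, some accepting path folds back on itself almost everywhere, as in a block Kayleigh graph. The randomness of $x$ forces many rungs in the fold. Since there are only $b(n)-s$ states, parity lets us shorten the path by at least $2s$ steps, and we show that this destroys few rungs. The saved steps can then be spent on $s$ detours, chosen from about $\kappa n$.

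## 4 Proof of Theorem 11

We begin with the construction.

**Lemma 13.** *For every $\eta>0$, almost all $x$ satisfy*
$$W_x(b(n)-s)\le\frac{((\kappa+\eta)n)^s}{s!}\qquad\text{for all }1\le s\le n/\log n.$$

*Proof.* By (1), assume $n=2k+1+2s$. Put $f_i=x_i$ and $g_i=x_{n+1-i}$, and fix a large $m$.

Starting at $\lceil\sqrt n\rceil+1$, lay intervals of $m+1$ states end to end, as many as fit strictly below $k$. Call them tiles. Use a partition of least cost on each tile and singletons elsewhere. The resulting block Kayleigh graph, with both loops, has $k+1=b(n)-s$ states and accepts $x$.

Each tile corresponds to two intervals of heights. Cut an accepting path of length $n$ at its first visit to each height in $[1,2k]$ that is not interior to one of these intervals. There are at most $n$ pieces. A piece gains height $d\in\{1,m\}$ and has length $d+2j$, and the numbers $j$ sum to $s$. By Lemma 9, the number of possible labels of a piece is bounded as follows.

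- If $j=0$, there is one label, except that the piece from height $k$ to $k+1$ has two.
- If $j=1$ and $d=m$, the label is a detour of the tile in the relevant direction, with at most one exception, in which the first step goes down.
- If $j=1$ and $d=1$, there are at most 8 labels.
- If $j\ge2$, there are at most $2^{m+2j}$ labels.

The bounds for $j=1$ add up to the total cost of the tiles plus $O(n/m)$. For large $m$, the law of large numbers shows that this is at most $N:=(\kappa+\eta/2)n$ for almost all $x$. This holds for all $s$ at once, since increasing $s$ only removes tiles.

Put $G(z)=n2^m\sum_{j\ge2}(4z)^j$, and write $[z^s]$ for the coefficient of $z^s$. The number of accepted words of length $n$ is at most
$$2[z^s]e^{Nz+G(z)}=2\sum_{j=0}^s\frac{N^{s-j}}{(s-j)!}[z^j]e^{G(z)}\le\frac{2N^s}{s!}e^{G(s/N)}.$$
Since $G(s/N)=O(s^2/n)=o(s)$, this proves the lemma for all $s$ above a constant depending on $\eta$.

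For each of the finitely many remaining $s$ we remove the factor 2. For almost all $x$ there is $i\le\sqrt n$ with
$$x_i=x_{i+1}=\dots=x_{i+2s}=x_{n+1-i}.$$
Delete $x(i,i+2s]$. Build the graph above from the remaining word of length $2k+1$, using a single loop for its middle letter. This graph accepts $x$ by going $s$ times around rung $i$. Its tiles read fixed, disjoint positions of $x$, whatever the value of $i$. So the same estimate applies without the factor 2. ∎

The matching lower bound is the following.

**Lemma 14.** *For every $\eta\in(0,\kappa)$ there is $\gamma>0$ such that almost all $x$ satisfy*
$$W_x(b(n)-s)\ge\min\left\{2^{\gamma n/\log n},\ \frac{((\kappa-\eta)n)^s}{s!}\right\}\qquad\text{for all }1\le s<b(n).$$

We prove it after four further lemmas. Put $\theta=\min\{\eta/4,1/20\}$. We shall choose $m$ large, then $\varepsilon$ small, then $\gamma$ small, and finally let $n$ grow.

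Let $\ell=\lceil3\log n\rceil$. Two given factors of length $\ell$ of a random word agree with probability $2^{-\ell}$, even if they overlap. So we may assume that
$$\text{no factor of length $\ell$ occurs twice in $x$.}\tag{2}$$

Fix an NFA with at most $q=b(n)-s\le n/2$ states that accepts $x$. Suppose it accepts $W\le2^{\gamma n/\log n}$ words of length $n$. Put $D=\lfloor\log W\rfloor+1$, so that
$$W<2^D,\qquad D=o(n).$$

A *chord* of a path with states $v_0,\dots,v_n$ is a pair of times $t<t'$ with $v_t=v_{t'}$. Its *length* is $t'-t$, and it is *even* or *odd* as its length is. *Deleting* the chord means omitting the steps between these times. Chords are *nonoverlapping* if they enclose disjoint sets of steps.

**Lemma 15.** *There is an accepting path whose label $y$ arises from $x$ by fewer than $D$ interchanges of two factors, together with a set of "free" times that omits only $O(\ell(D+\ell))$ times, such that:*

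(i) *no chord of length less than $2\ell$ has a free end;*

(ii) *the words $y(t,t+\ell]$, for $t$ free, are defined and distinct;*

(iii) *if $t_1<t_2\le t_3<t_4$ are free and $(t_1,t_3)$, $(t_2,t_4)$ are chords, then $y(t_1,t_2]=y(t_3,t_4]$.*

*Proof.* Let $\pi$ be an accepting path for $x$. Choose a maximal family of its chords of length less than $2\ell$ whose left ends are at most $n-3\ell$ and are at least $3\ell$ apart. All but at most $2\ell$ members can be matched into pairs of equal length.

For each pair, independently, we may either do nothing, or delete the earlier chord and traverse the later one twice. Given two different sets of choices, consider the earliest chord $(t,t')$ that they treat differently. From that point one path reads $x(t,t+\ell]$ and the other reads $x(t',t'+\ell]$. These differ by (2). So there are fewer than $D$ pairs, and the family has at most $2D+2\ell$ members. *Mark* the first step of each member.

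We now regard the steps of $\pi$ as $n$ distinct objects, which keep their marks when permuted. A *junction* of a permuted path is a place where a step is followed by a step other than its successor in $\pi$. We shall ensure that both steps at every junction are marked.

Call a time *free* if it has $7\ell$ unmarked steps immediately on each side. These $14\ell$ steps are then consecutive in $\pi$. Hence (i) always holds by maximality of the family, and (ii) always holds by (2).

Build a binary tree of marked accepting paths with root $\pi$. A node satisfying (iii) is a leaf. At any other node, choose $t_1,\dots,t_4$ violating (iii), and cut the path at these times as $\pi_0\pi_1\pi_2\pi_3\pi_4$. Mark the at most eight steps adjacent to the cuts. The two children are
$$\pi_0\pi_1\pi_2\pi_3\pi_4\qquad\text{and}\qquad\pi_0\pi_3\pi_2\pi_1\pi_4 .$$
Both are accepting paths. The tree is finite, since each generation marks new steps.

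Call a stretch of at most $7\ell$ consecutive steps a *window*. Since the four times are free, a window that straddles a cut, in the parent or in a child, contains no previously marked step. By induction this has two consequences:

- every window contains at most four junctions;
- a window that contains a marked step survives intact in all descendants.

We claim that the labels of the two children differ within the $2\ell$ letters after time $t_1$. Let $y$ be the parent's label and $d=t_4-t_3$. If $d\ge\ell$, the claim follows from (ii). If $d<\ell$, then $t_3-t_2>\ell$ by (i), so agreement would give
$$y(t_2,t_2+\ell]=y(t_1+d,t_1+d+\ell].$$
Both sides are spelled by steps consecutive in $\pi$, so $t_2=t_1+d$ by (2). Agreement in the first $d$ letters now says $y(t_1,t_2]=y(t_3,t_4]$, contrary to the choice of the four times.

Let $w=y(t_1-5\ell,t_1]$. In either child, the window spelling $w$ and the next $2\ell$ letters contains a marked step, so it survives in all descendants. Moreover, $w$ occurs only once in the label of any descendant. Indeed, an occurrence has at most four junctions, so it contains $\ell$ steps consecutive in $\pi$. By (2), these are the very steps at the corresponding place in the surviving occurrence. Each step is used once, so the two occurrences coincide.

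Thus the label of a descendant determines which child it descends from. Distinct leaves therefore have distinct labels. There are fewer than $2^D$ leaves, so some leaf has depth less than $D$. It has at most $10D+2\ell$ marked steps, which gives the bound on times that are not free. ∎

From now on we work with this path, with states $v_0,\dots,v_n$ and label $y$.

**Definition 16.** A *stem* is a pair of time intervals $[a,a+k]$, $[a'-k,a']$ with $a+k<a'-k$. Its *index* $i\in[0,k]$ stands for the two times $a+i$ and $a'-i$. Its blocks are those of the pair
$$f_i=y_{a+i},\qquad g_i=y_{a'+1-i}\qquad(1\le i\le k).$$
An *$\varepsilon$-folding* is a family of at most $\varepsilon n$ stems whose intervals are disjoint, are matched like parentheses, and cover all but at most $\varepsilon n$ times.

**Lemma 17.** *If $\gamma$ is small enough in terms of $\varepsilon$, there are an $\varepsilon$-folding and a partition of each of its stems into blocks such that $(a+i,a'-j)$ is a chord for every part $[i,j]$.*

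*Proof.* In the situation of (iii), property (ii) gives $t_2-t_1=t_4-t_3<\ell$. So $t_2\ne t_3$ by (i), and hence no state occurs at three free times.

Call a chord free if both its ends are free. Suppose that $u$ times are not free, that $n_2$ times are ends of free chords, and that $n_1$ times remain. Then
$$n_1+n_2/2\le q\le n/2,\qquad n_1+n_2+u=n+1,$$
so $n_1<u$. Thus all but at most $2u$ times are ends of free chords.

By (iii), crossing free chords have equal length. Consider a connected component of the crossing relation on free chords. Let $d$ be its common length, and let $t$ and $t'$ be its least and greatest left ends. Connectivity and (iii) give $y(t,t']=y(t+d,t'+d]$. So $t'-t<\ell$ by (ii). Since $d\ge2\ell$, the intervals $I=[t,t']$ and $I+d$ are disjoint, with a nonempty gap between them.

A free chord with an end in $I$ belongs to the component. Otherwise it would cross neither $(t,t+d)$ nor $(t',t'+d)$, so both its ends would lie in $I$, contrary to (i). The same holds for $I+d$. Therefore the intervals obtained from all the components are disjoint and are matched like parentheses.

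Merge two such pairs $(I,I')$ and $(J,J')$ whenever $J$ begins right after $I$ and $J'$ ends right before $I'$. This produces stems, partitioned into blocks as required, that leave at most $2u$ times uncovered.

Order the stems into a forest by nesting. A stem with at most one child encloses an uncovered time that no child encloses. For a leaf this is a time in the gap, and for a stem with one child it exists because the two were not merged. These times are distinct, so there are at most $2u$ such stems. The stems with two or more children are fewer than the leaves. Hence there are at most $4u$ stems in all, and $u=O(\gamma n+\log^2n)$. ∎

Cut the index set of each stem into *tiles* of $m+1$ consecutive indices, starting at 0 and discarding at most $m$ indices at the end. A tile covers two intervals of times, its *sides*. It carries a pair of words of length $m$, and its *cost* is the value of $C$ on that pair.

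Given the partitions into blocks, call a tile *good* if it meets no part longer than $\sqrt m$, and its own pair has a pinned index strictly between $\sqrt m+1$ and $m-\sqrt m-1$.

The folding depends on $x$, so we need an estimate that covers all foldings at once.

**Lemma 18.** *If $m$ is large enough and $\varepsilon,\gamma$ are small enough, almost all $x$ have the following property. Take any word $y$ arising from $x$ by at most $\gamma n/\log n$ interchanges, any $\varepsilon$-folding, and any partition of its stems into blocks. Then the good tiles cover all but at most $\theta n$ times, and their total cost is at least $(\kappa-2\theta)n$.*

*Proof.* First fix the positions of the interchanges and the folding. Then $y$ is uniformly random, and the tiles carry independent uniform pairs. If $(2m+1)\varepsilon\le\theta/4$, the tiles cover all but at most $\theta n/4$ times.

For large $m$, apply Hoeffding's inequality together with Lemma 5 and Theorem 6. Except with probability $2^{-\delta n}$, at most a fraction $\theta/4$ of the tiles lack a pinned index in the required range, and the total cost of all tiles is at least $(\kappa-\theta)n$. Here $\delta>0$ depends only on $m$ and $\theta$.

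A given family of disjoint index intervals of total length $L$ consists of blocks with probability $2^{-L}$. Hence the probability that some family of disjoint blocks, each longer than $\sqrt m$, has total length at least $n/m^2$ is at most
$$2^{-n/(2m^2)}\Bigl(1+\sum_{j>\sqrt m}2^{-j/2}\Bigr)^n\le2^{-n/(4m^2)}$$
for large $m$. Outside this event, the parts longer than $\sqrt m$ meet at most $2n/m^2$ tiles, and these cover at most $\theta n/4$ times. The cost of a tile is at most the number of times it covers, so both conclusions follow.

It remains to take a union bound. There are $2^{O(\gamma n)}$ sequences of interchanges. A folding is determined by the four sets of endpoints $a$, $a+k$, $a'-k$, $a'$ of its stems, so there are at most $2^{4\mathcal H(\varepsilon)(n+1)}$ foldings. The failure exponents do not depend on $\varepsilon$ or $\gamma$, so small values of these suffice. ∎

Assume that $x$ has this property, and apply it to the folding of Lemma 17.

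In each good tile choose a pinned index in the required range, and let $i$ be its index in the stem. The parts containing $i-1,i,i+1$ have length at most $\sqrt m$. So they lie inside the tile, and are therefore singletons. Thus $v_{a+j}=v_{a'-j}$ for $j=i-1,i,i+1$.

Call the chords $(a+i,a'-i)$ chosen in this way *special*, and let $E$ be the set of their ends. Special chords do not cross. Since $\theta\le1/20$,
$$\text{every time interval of length $n/10$ contains $\Omega(n)$ elements of $E$.}\tag{3}$$

At every $t\in E$ there is a closed path of length 2 from $v_t$ whose first letter differs from $y_{t+1}$. At time $a+i$ it reads $g_if_i$, while $y$ continues with $f_{i+1}$. At time $a'-i$ it reads $f_{i+1}g_{i+1}$, while $y$ continues with $g_i$.

Call the steps that start at times in $E$ the *$E$-steps*. We claim that
$$\text{an accepting path of length $n-2r$, with $r\ge D$, uses at most $D$ of the $E$-steps.}\tag{4}$$
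Otherwise, choose $D+1$ of them. Before each, insert some number of copies of its closed path, using $r$ copies in all. Two different distributions read different letters at the first place where they diverge. This gives $\binom{D+r}{r}\ge2^D>W$ accepted words of length $n$, a contradiction.

**Lemma 19.** *Every family of nonoverlapping even chords has total length less than $2D$.*

*Proof.* Call the first $D+1$ and the last $D+1$ elements of $E$ *guards*. Among the special chords with no guard as an end, consider the outermost ones. They are disjoint, they lie between the two groups of guards, and they cover all but at most $4D+4$ elements of $E$. In particular, their total length is $\Omega(n)$.

By (4), every subfamily of even total length has total length less than $2D$. So the whole family has odd total length. It therefore has an odd member $(i,j)$, and its other members have total length less than $2D$. Hence $[i,j]$ contains all but $O(D)$ elements of $E$. By (3), $j-i\ge4n/5$.

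Suppose that $(t,t')$ is an even chord of length at least $2D$. By (4), deleting it must remove the step at some guard in each group. So $t<i$ and $j<t'$. Follow our path through the time intervals
$$[0,i],\quad[j,t'],\quad[t,i],\quad[j,n]$$
in this order. The result is an accepting path of length
$$n+(t'-t)-2(j-i)\le2n/5,$$
and this length has the parity of $n$. The path uses the steps at all the guards, contradicting (4).

So every even chord is shorter than $2D$. If a nonoverlapping family of them had total length at least $2D$, some subfamily would have total length between $2D$ and $4D$. Deleting it would leave at least $|E|-4D>D$ of the $E$-steps, again contradicting (4). ∎

*Proof of Lemma 14.* View the even chords as closed intervals. A minimal subfamily with the same union splits into two families of disjoint intervals. By Lemma 19, this union contains $O(D)$ times. Discard the good tiles that cover any such time. The remaining good tiles have total cost at least $(\kappa-2\theta)n-o(n)$.

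Consider a remaining tile. For each part $[i,j]$ inside it, the chord $(a+i,a'-j)$ is odd. The tile contains a singleton part, so $a'-a$ is odd. It follows that every such $j-i$ is even.

At most two parts overhang the ends of the tile, and each has at most $\sqrt m$ indices inside it. Splitting those indices into singletons gives an admissible partition of the tile and adds at most $2\sqrt m$ rungs. So if the tile has cost $C$, the rungs already present give at least $C-4\sqrt m$ detours. Each of these labels a path of the automaton that can replace the corresponding side and is two steps longer.

For each side, discard the at most four detours that begin with the label of the side itself. If $m$ is large, the number $N$ of detours left satisfies
$$N\ge(\kappa-3\theta)n,$$
and each side has at most $m$ of them.

Now shorten the path. Starting at time 0, jump to the last time with the same state and the same parity, take one step, and repeat, stopping on reaching time $n$. In the resulting accepting path no pair of state and parity repeats. Its length is therefore at most $2q-1\le n+1-2s$.

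We have only deleted nonoverlapping even chords. Hence the length is $n-2s'$ with $s\le s'<D$, and the sides of all remaining tiles are intact.

Reserve one side, and insert $s'-s$ closed paths of length 2 at its element of $E$. Then choose $s$ other sides and replace each by one of its detours. The result is an accepting path of length $n$.

Different choices give different words. At the first side where they differ, either the two paths read distinct detours of equal length, or one reads the label of the side and the other reads a detour that does not begin with it. Since $s<D=o(n)$,
$$W\ge\frac{(N-ms)^s}{s!}\ge\frac{((\kappa-4\theta)n)^s}{s!}\ge\frac{((\kappa-\eta)n)^s}{s!}.\qquad∎$$

Finally, take $c=\gamma/2$. Uniformly for $1\le s\le cn/(\log n\log\log n)$ and large $n$,
$$\log\frac{n^s}{s!}\le s\log\frac{en}{s}\le\frac{\gamma n}{\log n},\qquad\binom ns\le\frac{n^s}{s!}\le(1+o(1))^s\binom ns .$$
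So the minimum in Lemma 14 is its second term, which gives the lower bound of Theorem 11. Lemma 13, applied with $\eta/2$, gives the upper bound. ∎
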